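# Preference Learning with Response Time under an Unknown Response Model: A Self-Calibrating Loss and Optimal Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing guarantees for learning cardinal rewards from response times assume a specific law linking time to preference strength, usually a diffusion with constant barriers. We show that this law need not be known. In our setting annotators have different utilities and share an unknown channel from utility differences to choices and times. Because utility differences sum to zero around a triangle, the correct weight on response time minimizes a quadratic loss, and this loss can be estimated from two responses per annotator. Under a connectedness condition on utilities, the loss identifies the population-average reward up to scale. This holds for every channel under which a learner who knew the channel could identify averages from single responses. We give a convex calibration procedure and finite-sample bounds for general reward classes. For diffusions with an arbitrary unknown time-varying boundary, calibrating on $n$ annotators adds error $\tilde O(n^{-1/4})$, with no dependence on the reward class and no exponential dependence on reward magnitude. Finally, we prove that over unknown channels one response per annotator is insufficient, and that the exponent $1/4$ is optimal for every fixed larger number.

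## 1 Introduction

Reward models are usually fitted to binary comparisons pooled over many annotators. A choice records which alternative won, but not by how much. Large reward differences can therefore take exponentially many samples to measure. Moreover, when annotators disagree, single choices do not determine which alternative has the higher average utility [GHY25].

Response times help with both problems. Sawarni, Sarmasarkar and Syrgkanis [SSS25], building on [LZR+24], use the EZ diffusion model to reduce the dependence on reward magnitude from exponential to polynomial. A quadratic loss with finite-sample guarantees is given in [EFJ25]. Echenique, Fallah, Huang and Jordan [EFHJ26] show that, for a diffusion with a common constant barrier, weighting each choice by an explicit function of its time consistently estimates average utility.

These results convert seconds into utility through a formula derived from a specified model. The formula changes if the boundaries collapse, as they can for a Bayesian decision maker [FSS18], or if people do not follow a diffusion at all. Both [SSS25] and [EFHJ26] raise the question of robustness to the model. Work that assumes only an unknown monotone relation between time and strength [AFN21, BLN24] recovers properties that are invariant under monotone transformations. The mean is not such a property. It has thus been unclear whether cardinal rewards can be recovered without trusting a cognitive model.

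We show that the conversion formula can be learned without ground-truth labels. If weighted choices measure utility differences, then the expected weighted choices of one annotator must add up along a chain of comparisons. We prove that this requirement determines the scale of measurement up to a constant factor, and does so stably.

**Our Contributions:**

- We introduce a *triangle loss* and prove that it identifies the average reward under an unknown channel (Theorem 4). The only substantive condition on the shared channel is one that a learner who knew it would also need (Proposition 1).
- We give a convex estimator and *finite-sample bounds* for general reward classes. The error is an oracle regression term plus a calibration term that does not depend on the class (Theorem 5).
- We verify the condition for diffusions with *arbitrary time-varying boundaries*, drift variability and lapses, and for all decreasing chronometric functions. We also obtain consistency under random starting points and arbitrary non-decision-time distributions (Theorem 6).
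- We prove a *matching lower bound* on the calibration rate, which holds even for adaptive queries and unlimited single responses (Theorem 8).

**Other Related Work.** With choices alone and a known logistic link, ranking by average utility at resolution $\varepsilon$ requires a budget of order $\log(1/\varepsilon)$ repetitions per user and task [AS26]. An unknown boundary is identified in [FNSS20] when the drift is not random. ResponseRank [KMKH25] trains reward models on the ordering of response times.

That additivity fixes a cardinal scale is the principle of difference measurement [KLST71], applied to deterministic response times in [ES17]. Triangle sums also underlie linearity testing [BLR93] and HodgeRank [JLYY11]. Our setting adds latent heterogeneous utilities and unknown noise, with too few responses to estimate any individual. Our stability theorem adapts the projection inequality of Johnson and Barron [JB04]. We replace their score function by a Stein kernel [GR97, CFP19], which removes the need for finite Fisher information, and we extend the inequality to populations. Our weights for diffusions use the Rao–Blackwell construction of [Bla47, Fer83] and the path-switching argument of [KM59].

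## 2 Notations and Preliminaries

**Preference-Learning Setup.** An annotator $\omega$ is drawn from a population, independently of the features shown. An alternative with features $x$ has a utility $U$ whose law depends on $(\omega,x)$. Given the annotator and the features, utilities are independent across alternatives. A utility stays fixed if the annotator sees that alternative again. Deterministic utilities are a special case, and randomness represents taste for unrecorded attributes.

The target is $r_o(x)=\mathbb E[U\mid x]$. For a pair $X=(X^1,X^2)$, write $r(X)=r(X^1)-r(X^2)$ and $\Delta=U^1-U^2$. Then $\mathbb E[\Delta\mid X]=r_o(X)$.

**Response channel.** A comparison produces $(Y,T)\in\{\pm1\}\times\mathbb R$ with law $K(\cdot\mid\Delta)$. Responses are independent given the utilities. The channel $K$ is unknown and shared by all annotators. Replacing $\Delta$ by $-\Delta$ replaces $(Y,T)$ by $(-Y,T)$ in law, which can be enforced by randomizing the display order.

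**Data.** We use two independent samples.

- In the *calibration sample*, each of $n$ annotators is assigned three alternatives with i.i.d. features. The annotator compares $(1,2)$ and returns $(Y,T)$. With probability $1/3$ we set $\xi=1$ and ask $(1,2)$ again. Otherwise we set $\xi=-1$ and ask $(1,3)$. The second response is $(Y',T')$.
- In the *training sample*, each of $N$ anonymous annotators answers one pair drawn from a law $\mathcal D$.

Let $\nu$ be the law of $\Delta$ in the calibration sample, and let $\nu_\omega$ be its law given $\omega$. The corresponding $L_2$ norms are $\|\cdot\|$ and $\|\cdot\|_\omega$. We assume that the training law of $\Delta$ is at most $C_{\rm cov}\,\nu$. This is a one-dimensional condition, and the features in the two samples need not overlap.

We assume $V:=\mathbb E\Delta^2<\infty$ and $\mathbb E[Y\Delta]>0$ in the calibration sample. Any rescaling of utility can be absorbed into $K$, so we fix units by
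$$\mathbb E[Y\Delta]=1 .$$
In particular $V\ge1$.

**Assumption 1 (Connected utilities).**

(a) Given $\omega$, the utility $U$ of a calibration alternative has a density that is positive on an interval and zero elsewhere. It has variance $\sigma_\omega^2$, and for some $C_\omega<\infty$ it satisfies the Poincaré inequality $\operatorname{Var}F(U)\le C_\omega\mathbb E F'(U)^2$ for all Lipschitz $F$.

(b) There are $\sigma>0$ and $\kappa\ge1$ such that $\sigma_\omega\ge\sigma$ and $C_\omega\le\kappa\sigma^2$ for all $\omega$.

Log-concave laws satisfy $C_\omega\le12\sigma_\omega^2$ [Bob99]. So linear utilities with log-concave features satisfy the assumption in every dimension, with $\kappa=12q^2$, if the $\sigma_\omega$ differ by at most a factor $q$. Annotators may disagree arbitrarily about which alternatives are good.

**Decodability.** For a bounded weight function $h$, define the odd function
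$$\varphi_h(s)=\mathbb E[Yh(T)\mid\Delta=s].$$
Let $\mathrm{id}(s)=s$. We call $h$ an *exact decoder* if $\varphi_h=\mathrm{id}$ in $L_2(\nu)$. We call $K$ *decodable* if $\inf_h\|\varphi_h-\mathrm{id}\|=0$. The next result shows that this is exactly what a learner who knew $K$ would need in order to identify means from single responses.

**Proposition 1.** *$K$ is decodable if and only if any two laws of $\Delta$ that have densities in $L_2(\nu)$ and induce the same law of $(Y,T)$ have the same mean.*

*Proof.* If densities $q,q'$ induce the same responses, then $q-q'$ is orthogonal to every $\varphi_h$. Under decodability it is therefore orthogonal to $\mathrm{id}$.

If $K$ is not decodable, let $f\ne0$ be the component of $\mathrm{id}$ orthogonal to all $\varphi_h$. It is odd. Take $q\propto\max(f,0)$ and $q'(s)=q(-s)$, so that $q-q'\propto f$. These densities give the same law of $T$ by symmetry, and the same $\mathbb E[Yh(T)]$ for every $h$. Their means differ because $\langle f,\mathrm{id}\rangle>0$. ∎

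**Additional Notations.** Let $\|h\|_{\rm BV}$ be $|h(+\infty)|$ plus the total variation of $h$. It bounds $\sup|h|$, with equality for nonnegative nonincreasing $h$. Define
$$\mathcal A(\lambda)=\inf_h\big\{\|\varphi_h-\mathrm{id}\|^2+\lambda\|h\|_{\rm BV}^2\big\}.$$
Step functions are dense in $L_2$ of the law of $T$, and $\|\varphi_h\|^2\le\mathbb Eh(T)^2$. Hence $K$ is decodable exactly when $\mathcal A(\lambda)\to0$ as $\lambda\to0$. Constants $C,C_0,c_1,c_2$ are universal unless stated otherwise.

## 3 Incorporating Response Time without a Model

### 3.1 The triangle loss

Define
$$\mathcal L^{\rm tri}(h)=3\,\mathbb E\big[\xi\,YY'h(T)h(T')\big],\qquad m(h)=3\,\mathbb E\big[\mathbf 1\{\xi=1\}\,YY'h(T)\big].$$
Both are expectations of observed quantities. For an annotator $\omega$ and an odd function $\varphi$, let $U,U'$ be the utilities of two independent calibration alternatives, and put
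$$g(u)=\mathbb E[\varphi(u-U')\mid\omega],\qquad R=\varphi(U-U')-g(U)+g(U'),\qquad Q_\omega(\varphi)=\mathbb E[R^2\mid\omega].$$
Thus $R$ is the part of $\varphi(U-U')$ that is not a difference of scores.

**Lemma 2.** *We have $\mathcal L^{\rm tri}(h)=\mathbb E\,Q_\omega(\varphi_h)$ and $m(h)=\langle\varphi_h,\varphi_1\rangle$, where $\varphi_1(s)=\mathbb E[Y\mid\Delta=s]$. Moreover,*
$$0\le\mathcal L^{\rm tri}(h)\le\|\varphi_h-\mathrm{id}\|^2,\qquad |m(h)-c|\le\|\varphi_h-c\,\mathrm{id}\|\quad\text{for all }c\in\mathbb R. \tag{1}$$

*Proof.* Condition on $\omega$. Oddness gives $\mathbb Eg(U)=0$ and $\mathbb E[R\mid U]=\mathbb E[R\mid U']=0$. Hence $Q_\omega(\varphi)=\|\varphi\|_\omega^2-2\mathbb Eg(U)^2$.

For $\varphi=\varphi_h$, the product $YY'h(T)h(T')$ has mean $\|\varphi\|_\omega^2$ when $\xi=1$ and mean $\mathbb Eg(U)^2$ when $\xi=-1$. This gives the first identity, and the second follows in the same way. For (1), note that $R$ is unchanged when $\mathrm{id}$ is subtracted from $\varphi$, that $\langle\mathrm{id},\varphi_1\rangle=1$, and that $|\varphi_1|\le1$. ∎

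Equivalently, $3\mathcal L^{\rm tri}(h)$ is the mean square of $\varphi_h(U^1-U^2)+\varphi_h(U^2-U^3)+\varphi_h(U^3-U^1)$. The key fact is a converse to (1): a small loss forces $\varphi_h$ to be nearly linear.

**Theorem 3 (Stability).** *Let $\varphi\in L_2(\nu)$ be odd.*

*(a) Under Assumption 1(a), for almost every $\omega$ there is a slope $a_\omega$ such that*
$$\|\varphi-a_\omega\mathrm{id}\|_\omega^2\le(1+8C_\omega/\sigma_\omega^2)\,Q_\omega(\varphi).$$

*(b) Under Assumption 1(a,b), there is a single slope $c$ such that $\|\varphi-c\,\mathrm{id}\|^2\le\Gamma\,\mathbb EQ_\omega(\varphi)$, where $\Gamma=C\kappa^5$.*

The proof is in Appendix A.

### 3.2 The estimator

**Meta-Algorithm 1 (Reward estimation via the triangle loss).**

*Input:* both samples, a reward class $\mathcal R$, and $\lambda>0$.

1. Let $t_1<\dots<t_p$ be the distinct calibration times, and set $h_\beta(t)=\beta_p+\sum_{j<p}\beta_j\mathbf 1\{t\le t_j\}$. Write the empirical versions of $\mathcal L^{\rm tri}(h_\beta)$ and $m(h_\beta)$ as $\beta^\top\hat Q\beta$ and $\hat m^\top\beta$, with $\hat Q$ symmetric.
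2. Let $\tilde Q$ be a positive semidefinite matrix nearest to $\hat Q$ in the entrywise maximum norm.
3. Let $\hat\beta$ minimize $\beta^\top\tilde Q\beta+\lambda\|\beta\|_1^2$ subject to $\hat m^\top\beta=1$. Set $\hat h=h_{\hat\beta}$.
4. Return $\hat r\in\arg\min_{r\in\mathcal R}\sum_{i=1}^N\big(Y_i\hat h(T_i)-r(X_i)\big)^2$.

Steps 2 and 3 are convex programs, and the projection in Step 2 is borrowed from [DZ17]. Calibration uses no features, and it uses the times only through their order.

## 4 Identification of the Average Reward

**Theorem 4.** *Suppose two models satisfy Assumption 1(a) and generate the same law of calibration data, including the features. Their populations and channels may differ. If one channel is decodable, then so is the other, and the two functions $r_o(X)$ agree for almost every calibration pair.*

*Proof.* Choose $h_j$ with $\varphi_{h_j}\to\mathrm{id}$ in the first model. By (1), $\mathcal L^{\rm tri}(h_j)\to0$ and $m(h_j)\to1$.

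The quantity $\|\varphi_h\|^2=\mathbb E[YY'h(T)h(T')\mid\xi=1]$ is the same in both models. Applying this to $h_j-h_l$ shows that the $\varphi_{h_j}$ are Cauchy in the second model. Their limit $\varphi$ there is odd and satisfies $\mathbb EQ_\omega(\varphi)=0$ and $\langle\varphi,\varphi_1\rangle=1$.

By Theorem 3(a), $\varphi=a_\omega\mathrm{id}$ holds $\nu_\omega$-almost everywhere. Each $\nu_\omega$ has a positive density near zero, so the slopes coincide, and the normalization makes them equal to $1$. The second channel is therefore decodable. In both models $r_o(X)$ is the $L_2$ limit of the observable functions $\mathbb E[Yh_j(T)\mid X]$. ∎

## 5 Finite Sample Guarantees for General Reward Functions

### 5.1 Main bound

Assume that $r_o\in\mathcal R$ and that $|r(X)|\le B$ for all $r\in\mathcal R$. Let $\mathcal F=\{\theta(r-r_o)/(2B):r\in\mathcal R,\ 0\le\theta\le1\}$. Let $\delta_N>0$ be a critical radius of $\mathcal F$, meaning that for independent random signs $\epsilon_i$,
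$$\mathbb E\sup_{f\in\mathcal F:\ \|f\|_{L_2(\mathcal D)}\le\delta_N}\Big|\frac1N\sum_{i=1}^N\epsilon_if(X_i)\Big|\le\delta_N^2 .$$

**Theorem 5.** *Suppose Assumption 1 holds, $C_0\sqrt{\log(2/\alpha)/n}\le\lambda\le1$, and $\mathcal A(\lambda)<1/9$. With probability at least $1-\alpha$,*
$$\|\varphi_{\hat h}-\mathrm{id}\|^2\le35\,\Gamma V\mathcal A(\lambda),\qquad\|\hat h\|_{\rm BV}^2\le12\,\mathcal A(\lambda)/\lambda . \tag{2}$$
*With probability at least $1-\alpha-c_1e^{-c_2N\delta_N^2}$,*
$$\|\hat r-r_o\|_{L_2(\mathcal D)}^2\le C\Big(B^2+\frac{\mathcal A(\lambda)}{\lambda}\Big)\delta_N^2+C\,C_{\rm cov}\Gamma V\mathcal A(\lambda). \tag{3}$$

The proof is in Appendix B. For every decodable channel, the bound (3) tends to zero when $\lambda\to0$ with $\lambda\ge\delta_N^2$.

If an exact decoder has $\|h\|_{\rm BV}\le H$, then $\mathcal A(\lambda)\le H^2\lambda$. For fixed $\alpha$ and the smallest allowed $\lambda$, the squared error is then of order
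$$(B^2+H^2)\,\delta_N^2+C_{\rm cov}\Gamma VH^2\,n^{-1/2}. \tag{4}$$
The first term is the usual least-squares bound for an oracle that is given the decoder. The algorithm does not need to know $H$, $\kappa$ or $V$.

### 5.2 Instantiation for diffusion and chronometric models

Let the drift on a trial be $\mu=\rho\Delta+\zeta$. Here $\rho>0$ converts our units into drift units, and $\zeta$ is symmetric, square-integrable noise drawn afresh on each trial. We consider three families.

- **(D) Diffusion with any boundary.** Evidence is $E(t)=\mu t+W(t)$, with $W$ a standard Brownian motion. The response is $T=\inf\{t:|E(t)|\ge b(t)\}$ and $Y=\operatorname{sign}E(T)$. The boundary $b$ is continuous, takes values in $[0,\bar b]$, and is at least $a>0$ on some interval $[0,t_0]$.
- **(C) Chronometric model.** The response is $Y=\operatorname{sign}\mu$ and $T=\chi(|\mu|)$, for any strictly decreasing $\chi$.
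- **(R) Random barrier and starting point.** The barriers of the diffusion are constant at $\pm a$, with $a$ drawn from a finite set on each trial. Given $a$, the starting point has any symmetric law on $(-a,a)$. Both are independent of the drift.

In each family, the recorded time may be any strictly increasing function of $T$, which covers an unknown constant non-decision time. In addition, with a fixed probability of at most $1/2$ the annotator may lapse, returning a fair coin and an independent time.

**Theorem 6.**

*(a) In families (D) and (C), suppose $\mathbb P(|\mu|>z)\le2e^{-z/S}$ for all $z>0$, where $S\ge1$. Then for $\lambda\le1$,*
$$\mathcal A(\lambda)\le C(S/\rho)^2\,\lambda\log^2(e/\lambda).$$
*Here $C$ depends only on $a,\bar b,t_0$ in (D) and is universal in (C).*

*(b) Every channel in family (R) is decodable.*

*(c) Adding to $T$ an independent variable that is bounded on one side preserves decodability.*

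Parts (b) and (c) cover diffusions with simultaneous variability in drift, starting point and non-decision time. The proof is in Appendix C. Combining Theorems 5 and 6(a) gives the following.

**Corollary 7.** *Suppose Assumption 1 and the conditions of Theorem 6(a) hold. Fix $\alpha$, take $\lambda=C_0\sqrt{\log(2/\alpha)/n}$, and let $H=C(S/\rho)\log(en)$. Once $\lambda\le1$ and $H^2\lambda<1/9$, the bound (4) holds with the probability stated in Theorem 5.*

For linear rewards in dimension $d$, we can take $\delta_N^2$ of order $d/N$. Accuracy $\varepsilon$ then takes $\tilde O(d/\varepsilon^2)$ anonymous responses and $\tilde O(\varepsilon^{-4})$ calibration annotators. The second number does not depend on $d$.

No exponential factor is hidden in the normalization. Take $\zeta=0$ in family (D), and multiply all drifts by $\theta\ge1$. By pathwise comparison, $\mathbb E[Y\mid\mu]$ is nondecreasing, so $\rho=\mathbb E[Y\mu]$ grows by a factor of at least $\theta$. Hence none of $S/\rho$, $V$, $B$, $\kappa$ and $C_{\rm cov}$ increases. Converting the squared error to drift units multiplies it by $\rho^2\le4S^2$.

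### 5.3 Lower bound

**Theorem 8.** *Fix $k\ge2$. There is $c>0$ such that, for every $n$, there are two models with features in $\{0,1\}$ and the following properties.*

1. *Both satisfy Assumption 1 and have a nonnegative nonincreasing exact decoder $h$, with $\kappa,V,\|h\|_{\rm BV}\le1/c$.*
2. *The difference $r_o(1)-r_o(0)$ is at least $cn^{-1/4}$ in one model and at most $-cn^{-1/4}$ in the other.*
3. *For every pair of features, a single response has the same law in both models.*
4. *Suppose a learner gets any number of single responses, and $k$ adaptively chosen comparisons from each of $n$ annotators. In one of the models it selects the worse feature value with probability at least $1/3$.*

The proof is in Appendix D. By Properties 2 and 3, two is the smallest number of responses per annotator for which Theorem 4 can hold. By Property 4, the term $n^{-1/2}$ in (4) cannot be improved with any fixed number of responses.

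## 6 Conclusion and future work

Under connected utilities and a shared decodable channel, response times determine the average reward without a specified cognitive model. The price is a calibration sample with two responses per annotator, and we have determined its optimal rate. Three questions remain.

**Annotator-specific channels.** Some persistent differences reduce to our setting. If everyone has the same deterministic utility, the two calibration responses can come from two randomly chosen people, and $K$ is the average channel. A personal non-decision time can be removed by subtracting the time of a fresh reference trial whose utility difference is the same for everyone, in the spirit of [LN23]. Theorem 6(c) then applies. Arbitrary joint heterogeneity in tastes and channels is not covered, and in that case utilities have no identifiable common unit.

**Rates within particular families.** Our lower bound is over unknown channels, and faster rates may be possible within family (D). For random starting points and random delays we prove consistency but no rate.

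**Experiments.** Our results are theoretical. Conditional independence of repeated responses, and dependence on the query only through $\Delta$, should be tested on annotation data.

## Appendix A: Proof of Theorem 3

### A.1 One annotator

Fix $\omega$. Let $p$ be the density of $U$, let $\|\cdot\|_p$ be the norm of $L_2(p)$, and put $e(u)=u-\mathbb EU$. For centered $f\in L_2(p)$, define
$$J_f(u)=\int_u^\infty fp,\qquad\tau_f=J_f/p\ \text{ on the support interval.}$$
The function $J_f$ is bounded and absolutely continuous. It vanishes outside that interval and at $\pm\infty$.

Let $w$ be bounded with compact support, and let $F$ be a primitive of $w$. Fubini's theorem and the Poincaré inequality give
$$\mathbb E[w\tau_f]=\mathbb E[Ff]\le\sqrt{C_\omega}\,\|w\|_p\|f\|_p .$$
Taking $w=\tau_f\mathbf 1\{|\tau_f|\le j,\ |u|\le j\}$ and letting $j\to\infty$ gives the first relation below. Fubini's theorem gives the second:
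$$\|\tau_f\|_p\le\sqrt{C_\omega}\,\|f\|_p,\qquad\mathbb E\tau_f=\mathbb E[ef]. \tag{5}$$

Write $g=a_\omega e+f$ with $\mathbb Ef=\mathbb E[ef]=0$, and define
$$M=f(U)\,\tau_e(U')+\tau_f(U)\,e(U').$$
By (5), $(\mathbb EM^2)^{1/2}\le2\sqrt{C_\omega}\,\sigma_\omega\|f\|_p$. On the line $u'=u-s$ we have
$$M\,p(u)p(u')=-\frac{d}{du}\big[J_f(u)J_e(u-s)\big],$$
which integrates to zero in $u$. Hence $\mathbb E[\varphi(U-U')M]=0$, where Fubini's theorem applies by Cauchy–Schwarz. On the other hand, independence and (5) give
$$\mathbb E[(g(U)-g(U'))M]=\mathbb E[gf]\,\mathbb E\tau_e-\mathbb E\tau_f\,\mathbb E[ge]=\sigma_\omega^2\|f\|_p^2 .$$
Thus $\sigma_\omega^2\|f\|_p^2=-\mathbb E[RM]$, and Cauchy–Schwarz yields $\|f\|_p^2\le4(C_\omega/\sigma_\omega^2)Q_\omega(\varphi)$.

Finally, $\varphi(U-U')-a_\omega(U-U')=R+f(U)-f(U')$, and the three terms on the right are orthogonal. This proves (a).

### A.2 A common slope

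We construct a linear functional that reads off the slope and is the same for every annotator.

The function $\eta=J_e/\sigma_\omega^2$ is a unimodal probability density. Its maximum is $\mathbb E|e|/(2\sigma_\omega^2)\le1/(2\sigma)$. Put $\ell=\sqrt\kappa\,\sigma$. By (5),
$$\int\eta^2/p\le\kappa,\qquad\int|e|\,\eta\le\ell .$$
By Markov's inequality, $\eta$ gives mass at least $1/2$ to $\{|e|\le2\ell\}$. The points of this set where $\eta<1/(16\ell)$ carry mass at most $1/4$. So the interval $I=\{\eta\ge1/(16\ell)\}$ has mass at least $1/4$.

For $|s|\le\sigma/4$, the set $I\setminus(I+s)$ has length at most $|s|$, and hence mass at most $1/8$. Therefore
$$\int\eta(u)\eta(u-s)\,du\ge\frac1{128\,\ell}\qquad\text{for }|s|\le\sigma/4 .$$
For any function $\psi$, Cauchy–Schwarz now gives
$$\int_{-\sigma/4}^{\sigma/4}|\psi|\le128\,\ell\iint|\psi(u-u')|\,\eta(u)\eta(u')\,du\,du'\le128\,\ell\kappa\,\|\psi\|_\omega .$$

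Define $\Lambda\psi=16\sigma^{-2}\int_{-\sigma/4}^{\sigma/4}\operatorname{sign}(s)\psi(s)\,ds$. This functional does not depend on $\omega$. It satisfies $\Lambda\,\mathrm{id}=1$ and $|\Lambda\psi|\le C\kappa^{3/2}\sigma^{-1}\|\psi\|_\omega$.

Set $c=\Lambda\varphi$, so that $c-a_\omega=\Lambda(\varphi-a_\omega\mathrm{id})$. Since $\|\mathrm{id}\|_\omega^2=2\sigma_\omega^2\le2C_\omega\le2\kappa\sigma^2$, we obtain
$$\|\varphi-c\,\mathrm{id}\|_\omega\le C\kappa^2\|\varphi-a_\omega\mathrm{id}\|_\omega .$$
Squaring, applying (a) and averaging over $\omega$ proves (b). ∎

## Appendix B: Proof of Theorem 5

### B.1 Calibration error

Write $\mathcal L=\mathcal L^{\rm tri}$, and let $\hat{\mathcal L}$ and $\hat m$ denote the empirical functionals. Let $I,I'$ range over left half-lines, open or closed, including $\mathbb R$. The quadrants $I\times I'$ form a VC class. So, for $C_0$ large enough and with probability at least $1-\alpha$, the empirical means of all the variables
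$$3\xi YY'\mathbf 1_I(T)\mathbf 1_{I'}(T')\qquad\text{and}\qquad3\,\mathbf 1\{\xi=1\}YY'\mathbf 1_I(T)$$
are within $\lambda/4$ of their expectations. We work on this event.

By the Jordan decomposition, every $h$ of bounded variation is a signed mixture of such indicators with total mass at most $\|h\|_{\rm BV}$. Hence, simultaneously for all $h$,
$$|\hat{\mathcal L}(h)-\mathcal L(h)|\le\tfrac\lambda4\|h\|_{\rm BV}^2,\qquad|\hat m(h)-m(h)|\le\tfrac\lambda4\|h\|_{\rm BV}. \tag{6}$$
The population counterpart of $\hat Q$ is positive semidefinite by Lemma 2. So the entries of $\tilde Q-\hat Q$ are at most $\lambda/4$ in absolute value. Note also that $\|h_\beta\|_{\rm BV}=\|\beta\|_1$.

Fix $A\in(\mathcal A(\lambda),1/9)$, and choose $h_*$ with $\|\varphi_{h_*}-\mathrm{id}\|^2+\lambda\|h_*\|_{\rm BV}^2\le A$. Choose $\beta_*$ so that $h_{\beta_*}=h_*$ at all observed times. Then $\|\beta_*\|_1\le\|h_*\|_{\rm BV}$, and the two functions have the same empirical functionals. By (1) and (6),
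$$\beta_*^\top\tilde Q\beta_*+\lambda\|\beta_*\|_1^2\le\mathcal L(h_*)+\tfrac32\lambda\|h_*\|_{\rm BV}^2\le\tfrac32A,\qquad\hat m^\top\beta_*\ge1-\tfrac54\sqrt A\ge\tfrac12 .$$
Thus $\beta_*/(\hat m^\top\beta_*)$ is feasible in Step 3, with objective at most $6A$. Consequently
$$\mathcal L(\hat h)+\tfrac\lambda2\|\hat h\|_{\rm BV}^2\le\hat\beta^\top\tilde Q\hat\beta+\lambda\|\hat\beta\|_1^2\le6A .$$
This gives $\|\hat h\|_{\rm BV}^2\le12A/\lambda$, and then $|m(\hat h)-1|\le\sqrt A$ by (6).

Theorem 3(b) provides $c$ with $\|\varphi_{\hat h}-c\,\mathrm{id}\|\le\sqrt{6\Gamma A}$. By (1), $|c-1|\le\sqrt{6\Gamma A}+\sqrt A$. Since $\|\mathrm{id}\|^2=V$ and $V,\Gamma\ge1$,
$$\|\varphi_{\hat h}-\mathrm{id}\|\le(2\sqrt6+1)\sqrt{\Gamma VA}.$$
Letting $A\downarrow\mathcal A(\lambda)$ proves (2).

### B.2 Reward error

Condition on a calibration sample satisfying (2). Write $\|\cdot\|_2$ for the norm of $L_2(\mathcal D)$, and $\mathbb P_N$ for the empirical mean over the training sample.

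Put $H=\sqrt{12\mathcal A(\lambda)/\lambda}$ and $Z=Y\hat h(T)-r_o(X)$. Then $|Z|\le H+B$ and $\mathbb E[Z\mid X]=\mathbb E[\varphi_{\hat h}(\Delta)-\Delta\mid X]$. Jensen's inequality and the coverage condition give
$$\gamma^2:=\|\mathbb E[Z\mid X]\|_2^2\le35\,C_{\rm cov}\Gamma V\mathcal A(\lambda).$$

With probability at least $1-c_1e^{-c_2N\delta_N^2}$, every $f\in\mathcal F$ satisfies
$$\mathbb P_Nf^2\ge\tfrac12\|f\|_2^2-\tfrac12\delta_N^2,\qquad|\mathbb P_N(Zf)-\mathbb E(Zf)|\le C(H+B)\,\delta_N(\delta_N+\|f\|_2).$$
The first inequality is [Wai19, Theorem 14.1], which applies to star-shaped classes bounded by $1$. For the second, symmetrization and contraction bound the expected supremum over $\|f\|_2\le\delta_N$ by $C(H+B)\delta_N^2$. Talagrand's inequality gives a bound of the same order with the stated probability. Functions of larger norm are handled by scaling them to norm $\delta_N$, which keeps them in $\mathcal F$.

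Let $D=\hat r-r_o$. Optimality in Step 4 gives $\mathbb P_ND^2\le2\mathbb P_N(ZD)$. Taking $f=D/(2B)$ above yields
$$\tfrac12\|D\|_2^2\le2B^2\delta_N^2+2\gamma\|D\|_2+C(H+B)\,\delta_N(B\delta_N+\|D\|_2).$$
Solving this quadratic inequality proves (3). ∎

## Appendix C: Proof of Theorem 6

Lapses multiply every $\varphi_h$ by a constant in $[1/2,1]$. A strictly increasing change of clock preserves the set of functions $\varphi_h$, and it turns a nonnegative nonincreasing weight into another with the same bound. We may therefore ignore both.

Write $\mathbb P_s$ and $\mathbb E_s$ for probability and expectation at drift $s$, and let $\psi_h(s)=\mathbb E_s[Yh(T)]$. Since $\mathbb E[\mu\mid\Delta]=\rho\Delta$, Jensen's inequality gives
$$\|\varphi_{h/\rho}-\mathrm{id}\|^2\le\rho^{-2}\,\mathbb E(\psi_h(\mu)-\mu)^2 . \tag{7}$$

### C.1 A monotone weight for every boundary

Consider family (D). Almost surely $T<\infty$ and $E(T)\neq0$. Fix $0<\varepsilon\le t_0$. The signed speed $Z=Y/T$ determines $(Y,T)$. On the event $\{T>\varepsilon\}=\{|Z|<1/\varepsilon\}$, define
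$$v(Z)=\mathbb E_0[E(\varepsilon)\mid Z].$$
Clearly $|v|\le\bar b$. We claim that $v$ has an odd nondecreasing version.

Start two independent driftless paths at time $\varepsilon$ from interior points $x<x'$. Let $P^x$ and $P^{x'}$ be the laws of their signed speeds. Suppose the paths do not meet before one of them exits. Then the first exit is by the upper path through the top or by the lower path through the bottom. In both cases the lower path has the smaller or equal signed speed.

Now let $A$ and $A'$ be intervals with $A$ entirely to the left of $A'$. If the lower path's signed speed lies in $A'$ and the upper path's lies in $A$, the paths must have met. Exchanging them after their first meeting preserves their joint law, by the strong Markov property. Hence
$$P^x(A')P^{x'}(A)\le P^x(A)P^{x'}(A').$$
Multiply by $x'-x$ and integrate over $x<x'$, using for each variable the law of $E(\varepsilon)$ restricted to $\{T>\varepsilon\}$. For intervals in $(-1/\varepsilon,1/\varepsilon)$ of positive probability, the result is
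$$\mathbb E_0[E(\varepsilon)\mid Z\in A]\le\mathbb E_0[E(\varepsilon)\mid Z\in A'].$$
Martingale convergence along dyadic partitions gives a nondecreasing version of $v$. By reflection symmetry we may replace it by its odd part. This proves the claim.

Set $h(t)=v(1/t)/\varepsilon$ for $t>\varepsilon$, and $h(t)=\bar b/\varepsilon$ otherwise. This weight is nonnegative and nonincreasing, so $\|h\|_{\rm BV}=\bar b/\varepsilon$.

### C.2 Proof of part (a)

By Girsanov's theorem, the likelihood ratio $d\mathbb P_s/d\mathbb P_0$ of the stopped path is $\exp(sYb(T)-s^2T/2)$, which is a function of $Z$. Therefore
$$\mathbb E_s[Yh(T);\,T>\varepsilon]=\varepsilon^{-1}\,\mathbb E_s[E(\varepsilon);\,T>\varepsilon].$$
Let the evidence process continue past $T$. Then $\mathbb E_sE(\varepsilon)=s\varepsilon$, and
$$\mathbb E_s[E(\varepsilon);\,T\le\varepsilon]=\mathbb E_s[Yb(T)+s(\varepsilon-T);\,T\le\varepsilon].$$
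Together these give
$$|\psi_h(s)-s|\le(2\bar b/\varepsilon+|s|)\,\mathbb P_s(T\le\varepsilon).$$
If $|s|\le a/(2\varepsilon)$, an exit by time $\varepsilon$ requires $\sup_{t\le\varepsilon}|W(t)|\ge a/2$. This has probability at most $2e^{-a^2/(8\varepsilon)}$. Hence, for all $s$,
$$|\psi_h(s)-s|\le C\varepsilon^{-1}e^{-a^2/(8\varepsilon)}+C|s|\,\mathbf 1\{|s|>a/(2\varepsilon)\}.$$

The tail assumption gives $\mathbb E[\mu^2;|\mu|>z]\le C(z+S)^2e^{-z/S}$. Choose $1/\varepsilon=C'S\log(e/\lambda)$, with $C'$ large in terms of $a$ and $t_0$. Then both $\mathbb E(\psi_h(\mu)-\mu)^2$ and $\lambda\|h\|_{\rm BV}^2$ are at most $C\lambda/\varepsilon^2$. With (7), this proves the bound for (D).

For (C), take a nonincreasing $h$ with values in $[0,1/\varepsilon]$ such that $h(\chi(z))=\min(z,1/\varepsilon)$. Then $|\psi_h(s)-s|\le|s|\mathbf 1\{|s|>1/\varepsilon\}$, and the same argument applies.

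### C.3 Proof of parts (b) and (c)

**Part (b).** Let $z$ denote the starting point. The standard eigenfunction series for the exit density [NF09], together with the symmetry of $z$, gives
$$\mathbb E_s[Y;\,T\in dt]=\sum_{a}\sum_{j\ge1}A_{a,j}(s)\,e^{-(s^2/2+j^2\pi^2/(8a^2))t}\,dt,$$
where
$$A_{a,j}(s)=\mathbb P(a)\,\frac{\pi j}{2a^2}\,\mathbb E\Big[\sinh\big(s(a-z)\big)\sin\frac{j\pi(a-z)}{2a}\;\Big|\;a\Big].$$
These coefficients are odd and bounded by $Cje^{C|s|}$, with $C$ depending on the barriers. Also $A_{a,1}(s)>0$ for $s>0$.

Let $\tilde\nu$ be the law of $\mu$. Suppose an odd $f\in L_2(\tilde\nu)$ is orthogonal to every $\psi_h$. Restrict each measure $A_{a,j}f\tilde\nu$ to $s>0$, push it forward under $s\mapsto s^2/2+j^2\pi^2/(8a^2)$, and sum over $(a,j)$. The Laplace transform of this sum converges absolutely and vanishes for all $t>0$. So the sum is the zero measure.

If $f\neq0$, let $s_0$ be the infimum of the support of $|f|\tilde\nu$ on $(0,\infty)$. Near the point $s_0^2/2+\pi^2/(8a_{\max}^2)$, only the term $(a_{\max},1)$ contributes. Its coefficient is positive, so $f$ vanishes $\tilde\nu$-almost everywhere near $s_0$. This is a contradiction. The $\psi_h$ are therefore dense among odd functions, and (7) gives decodability.

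**Part (c).** Let $D$ be the added variable. Suppose $f\in L_2(\nu)$ is orthogonal to every $\varphi_h$ of the new channel. Then for all real $\theta$,
$$\mathbb E[f(\Delta)Ye^{i\theta T}]\cdot\mathbb Ee^{i\theta D}=0 .$$
The second factor is the continuous boundary value of a nonzero analytic function on a half-plane, so it vanishes on no interval. By continuity, the first factor vanishes identically. Fourier uniqueness makes $f$ orthogonal to every $\varphi_h$ of the original channel, and hence to $\mathrm{id}$. So the new channel is decodable. ∎

## Appendix D: Proof of Theorem 8

We build a perturbation of the channel that imitates a shift in utility to first order. Constants in this appendix depend on $k$.

### D.1 A moment-matching function

**Lemma 9.** *There are continuous positive densities $p_0,p_1$ on $[0,1]$, both with mean $1/2$, and a bounded odd Lipschitz function $f$ with the following property. For all $x,x'\in\{0,1\}$ and independent $U\sim p_x$, $U'\sim p_{x'}$,*
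$$\mathbb E\big[\big(f(U-U')-(x-x')\big)\,U^iU'^j\big]=0\qquad\text{for }0\le i,j<k. \tag{8}$$

*Proof.* Let $x,x'$ be independent uniform bits. Consider functions $G(x,u,x',u')$ that, for each $(x,x')$, are polynomials of degree less than $k$ in each of $u$ and $u'$. Let $\mathcal G$ be the space of those that change sign when $(x,u)$ and $(x',u')$ are exchanged.

Choose $2k$ distinct points of $(0,1)$ whose nonzero ordered differences are all distinct. Choose them in two groups of $k$, each with points on both sides of $1/2$. Put positive weights with mean $1/2$ on each group, and use these atomic laws provisionally as $p_0$ and $p_1$.

Suppose $G\in\mathcal G$ satisfies $\mathbb E[f(U-U')G]=0$ for every bounded odd Lipschitz $f$. Taking $f$ supported near one difference and its negative shows that $G$ vanishes at every pair of distinct atoms. It vanishes at equal atoms by antisymmetry. So each of its polynomials vanishes on a $k\times k$ grid, and $G=0$.

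Hence, for a basis $(G_l)$ of $\mathcal G$, there are bounded odd Lipschitz functions $f_j$ for which the square matrix $\big(\mathbb E[f_j(U-U')G_l]\big)$ is invertible. Replace the atoms by narrow symmetric continuous bumps, and mix in a small uniform component. This preserves the means, and by continuity it preserves invertibility.

Some linear combination $f$ of the $f_j$ now satisfies $\mathbb E[f(U-U')G]=\mathbb E[(x-x')G]$ for all $G\in\mathcal G$. For symmetric $G$ both sides vanish. So the identity holds for every $G$ of the stated degrees, which gives (8). ∎

### D.2 The two models

Features are uniform on $\{0,1\}$. Fix a small $\varepsilon>0$. In model $\pm$, an alternative with feature $x$ has utility $U\pm2\varepsilon x$, where the base utility $U\sim p_x$ is private to the annotator. We normalize units at the end.

Let $F_\pm=\mathbb Ef(U-U'\pm2\varepsilon)$ for $U\sim p_1$ and $U'\sim p_0$. By (8), $F_\pm=1+O(\varepsilon)$. Times take values in $\{1,2\}$. For $|s|\le2$, define $K^\pm(y,t\mid s)=\big(1+y\,q_t^\pm(s)\big)/4$, where
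$$q_1^+(s)=\frac s4,\qquad q_2^+(s)=\frac s4-\frac{2\varepsilon f(s)}{F_+},$$
$$q_1^-(s)=\frac s4+\frac{\varepsilon f(s)}{F_-},\qquad q_2^-(s)=\frac s4-\frac{\varepsilon f(s)}{F_-}.$$
Larger values of $|s|$ do not occur.

**Property 1.** Here $\varphi_h=(h(1)q_1+h(2)q_2)/2$. So $(h(1),h(2))=(8,0)$ is an exact decoder in model $+$, and $(4,4)$ is one in model $-$. The utility density is bounded above and below on an interval of length $1+2\varepsilon$. Comparison with the uniform law therefore gives Assumption 1 with bounded $\kappa$. Finally, $\mathbb E[Y\Delta]=\mathbb E\Delta^2/4+O(\varepsilon)$ lies between two positive constants. Normalizing it to $1$ changes all quantities by bounded factors.

**Property 3.** The law of one response is determined by $\big(\mathbb Eq_1(\Delta),\mathbb Eq_2(\Delta)\big)$. For features $(1,0)$, this vector equals $(\varepsilon/2,-3\varepsilon/2)$ in both models. For features $(0,1)$ it is the negative of that, and for equal features it is zero.

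**Properties 2 and 4.** Fix any $k$ comparisons shown to one annotator, allowing repeats and shared alternatives. Let $\Delta_j^0$ and $d_j$ be the differences of base utilities and of features in comparison $j$. Since $f$ is Lipschitz, for both values of $t$,
$$q_t^\pm(\Delta_j^0\pm2\varepsilon d_j)=\Delta_j^0/4+O(\varepsilon),$$
$$q_t^+(\Delta_j^0+2\varepsilon d_j)-q_t^-(\Delta_j^0-2\varepsilon d_j)=\varepsilon\big(d_j-f(\Delta_j^0)\big)+O(\varepsilon^2).$$
The probabilities of a response sequence $(y_j,t_j)_{j\le k}$ in the two models therefore differ by
$$4^{-k}\varepsilon\sum_{j=1}^ky_j\,\mathbb E\Big[\big(d_j-f(\Delta_j^0)\big)\prod_{l\ne j}\big(1+y_l\Delta_l^0/4\big)\Big]+O(\varepsilon^2).$$
In the $j$th term, integrate out all base utilities except the two in comparison $j$. The product becomes a polynomial of degree at most $k-1$ in those two, so the term vanishes by (8).

For small $\varepsilon$, every response sequence has probability at least $8^{-k}$. The likelihood ratio is thus $1+O(\varepsilon^2)$, uniformly over queries and responses. This remains true for adaptive queries, because the learner's selection probabilities cancel in the ratio. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence, each of the $n$ annotators contributes $O(\varepsilon^4)$. Annotators who give a single response contribute nothing, by Property 3.

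Take $\varepsilon=c'n^{-1/4}$ with $c'$ small. The chain rule and Pinsker's inequality bound the total variation distance between the two experiments by $1/3$. Before normalization, $r_o(1)-r_o(0)=\pm2\varepsilon$, which gives Property 2. Selecting the better feature value amounts to testing between the two models, and every such test errs with probability at least $1/3$ under one of them. ∎
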